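# Nearly Dimension-Free Complexity of Restarted PDHG for Degenerate Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restarted primal-dual hybrid gradient method (rPDHG) often solves a linear program in far fewer iterations than there are variables. Its known high-probability bounds on Todd's random model grow faster than the dimension and require a unique optimal basis. We analyze the degenerate versions of this model, which have multiple optima. Suppose that the $m\times n$ constraint matrix is Gaussian, $m$ is not close to $n$, and the degeneracies of the planted primal and dual solutions differ by a constant fraction of $n$. We prove that, with high probability, rPDHG computes an $\varepsilon$-optimal solution in $\widetilde O(\phi+\ln(1/\varepsilon))$ iterations, where $\phi$ is the disparity ratio of the planted solution. For bounded $\phi$, the running time is therefore nearly linear in the input size. We also give extensions to sub-Gaussian matrices. The linear dependence on $\phi$ is optimal, and any bound that is uniform over comparable starting points must lose a factor $\sqrt n$. Our proof avoids this loss through a leave-one-out analysis of the whole trajectory.

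**MSC2020 subject classification:** Primary 90C05; secondary 90C60.

## 1. Introduction

For most of its history, linear programming (LP) has relied on simplex and interior-point methods. Both factorize matrices, and on the largest instances the factorizations become the bottleneck. The restarted primal-dual hybrid gradient method (rPDHG) [3, 4] needs only products with the constraint matrix and its transpose. It is the core of the solver PDLP [2] and of its GPU successors.

The method is useful on very large instances because its iteration count is often far below the number $n$ of variables. Worst-case bounds do not explain this, since they depend on condition measures that can be exponentially large [3, 21, 23].

Xiong [22] initiated the probabilistic analysis of rPDHG, using Todd's model [19], in which an optimal solution is planted in a random LP. For Gaussian data with $m$ and $n-m$ proportional to $n$, the method identifies the optimal basis in $\widetilde O(n^{2.5}/\delta)$ iterations with probability $1-\delta$. It then gains each further digit in $O(n/\delta)$ iterations. These bounds are polynomial, but they exceed $n$. They also require a unique optimal basis, whereas practical LPs are commonly degenerate. The case of multiple optima is left open in [22]. This leads to our main question:

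**Q1.** Is rPDHG efficient on degenerate random LPs, and can it solve them in far fewer than $n$ iterations?

The answer to both parts is yes. We also ask:

**Q2.** Does this remain true for non-Gaussian data?

**Q3.** If the dimension does not determine the iteration count, what does?

### 1.1. Outline and contributions

We consider the primal-dual pair
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: s=c-A^\top y\ge 0\},$$
where $A\in\mathbb R^{m\times n}$, and write $d=n-m$.

Section 2 recalls the algorithm. Section 3 describes the model and states the upper bounds, which answer Q1 and Q2. Table 1 previews them, and Sections 4 and 5 contain the proofs. Section 6 addresses Q3 through lower bounds in terms of the disparity ratio $\phi$.

**Table 1.** High-probability iteration bounds when $m$ and $d$ are proportional to $n$.

| | Distribution | Unique solution | Stage I | Stage II |
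|---|---|---|---|---|
| Xiong [22] | sub-Gaussian | primal and dual | $\widetilde O(n^2\phi/\delta)$ | $O(\frac n\delta\ln\frac1\varepsilon)$ |
| Theorem 3.1 | Gaussian | primal or dual | $\widetilde O(\phi)$ | $\widetilde O(\ln\frac1\varepsilon)$ |
| Theorem 3.2 | sub-Gaussian | dual | $\widetilde O(\phi)$ | $\widetilde O(\ln\frac1\varepsilon)$ |
| Theorem 3.2 | sub-Gaussian | primal | $n^{o(1)}$ if $\phi=n^{o(1)}$ | $\widetilde O(\ln\frac1\varepsilon)$ |

*Note.* The last three rows concern degenerate instances with $g=\Omega(n)$ and $\psi=O(1)$, as defined in Section 3.1. They depend on $1/\delta$ only through its logarithm, and the last row takes $1/\delta$ polynomial in $n$.

Our main theorems do not cover a window around the line where the primal and dual degeneracies are equal. The nondegenerate model of [22] lies on that line, so we do not settle the conjecture made there about its Stage I.

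### 1.2. Related work

Todd [19] introduced planted models with prescribed degeneracy, and Anstreicher et al. [1] analyzed an interior-point method on the strictly complementary version. Hinder [10] proved polynomial bounds for rPDHG on totally unimodular LPs. Lu and Yang [13], Díaz et al. [7], and Liu, Lu and Ge [11] proved identification results for PDHG without nondegeneracy. Their iteration bounds involve instance-dependent constants.

In sparse recovery, Roulet, Boumal and d'Aspremont [16] and Colbrook [5] obtain fast linear convergence from sharpness of the primal problem, using restart schemes designed for that purpose. Demanet and Zhang [6] determine the eventual rate of Douglas–Rachford splitting for basis pursuit. Here the algorithm is the general-purpose rPDHG, both primal and dual iterates must converge, and the difficulty lies on the side whose solution is not unique.

The idea of controlling individual coordinates through leave-one-out trajectories comes from statistical estimation; see Zhong and Boumal [24] and Ma et al. [14]. Those arguments use a contraction to prevent errors from accumulating. We have only nonexpansiveness, and we replace contraction by a bound on the length of the trajectory.

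### 1.3. Notation

The $j$-th column of $A$ is $a_j$, and $A_{-j}$ omits it. The extreme singular values of $A$ are $\lambda_{\max}(A)$ and $\lambda_{\min}(A)$. Unmarked norms are Euclidean or spectral, and $(\cdot)_+$ is the positive part.

We fix $\gamma\in(0,1)$ and assume $d\ge\gamma n$. The letter $C$ denotes large constants, which may change between occurrences and depend only on $\gamma$ and the sub-Gaussian parameter. The notation $\widetilde O$ hides powers of $\ln(n\phi/\delta)$. Our probability bounds are vacuous for bounded $n$, so the proofs take $n$ sufficiently large.

## 2. Restarted PDHG for Linear Programming

Let $\mathcal L(x,y)=c^\top x+y^\top(b-Ax)$, and let $Z^\star$ be the set of optimal pairs $z=(x,y)$. One PDHG step is
$$x^+=(x-\tau s)_+,\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big).$$
As in [22], we start from $z^0=(0,0)$ and use $\tau=\lambda_{\min}/(2\lambda_{\max})$ and $\sigma=1/(2\lambda_{\min}\lambda_{\max})$. Define
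$$M=\begin{pmatrix}I/\tau&A^\top\\ A&I/\sigma\end{pmatrix},\qquad \|z\|_M^2=z^\top Mz,\qquad D(z)=\min_{z^\star\in Z^\star}\|z-z^\star\|_M.$$

The multiplier of the projection is $v=(s-x/\tau)_+$. It satisfies $v\ge0$, $v^\top x^+=0$, and
$$x^+=x-\tau(s-v),\qquad M(z-z^+)=(s^+-v,\ Ax^+-b).\tag{2.1}$$
Let $\tilde z\mapsto\tilde z^+$ be a second step, possibly with another objective $\tilde c$. Subtracting the two copies of (2.1) and pairing with $z^+-\tilde z^+$ gives
$$\begin{aligned}\|z-\tilde z\|_M^2-\|z^+-\tilde z^+\|_M^2={}&\|(z-z^+)-(\tilde z-\tilde z^+)\|_M^2\\&+2(v^\top\tilde x^++\tilde v^\top x^+)+2(c-\tilde c)^\top(x^+-\tilde x^+).\end{aligned}\tag{2.2}$$
In particular, a step is nonexpansive in $\|\cdot\|_M$.

The iterations of rPDHG are grouped into loops $\ell=0,1,\dots$. Loop $\ell$ starts at $z^{\ell,0}$, and the average of its iterates becomes $z^{\ell+1,0}$. Restarts use the normalized duality gap [3]
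$$\rho(\alpha;z)=\alpha^{-1}\max\{\mathcal L(x,y')-\mathcal L(x',y):\ x'\ge0,\ \|z'-z\|_M\le\alpha\}.$$
Loop $0$ has one step. Loop $\ell\ge1$ ends as soon as its running average $\bar z$ satisfies
$$\rho(\|\bar z-z^{\ell,0}\|_M;\bar z)\le \rho_\ell/e,\qquad\text{where }\rho_\ell=\rho(\|z^{\ell,0}-z^{\ell-1,0}\|_M;z^{\ell,0}).$$

We write $z^t_{\rm in}$, $z^t$ and $v^t$ for the input, output and multiplier of the $t$-th step overall. A point is *$\varepsilon$-optimal* if $(x,s)$ is within distance $\varepsilon$ of an optimal pair $(x^\star,s^\star)$. Let $T_\varepsilon$ be the first $t$ for which $z^t$ is $\varepsilon$-optimal.

## 3. High-Probability Computational Guarantees of rPDHG

### 3.1. Degenerate probabilistic linear programming model

**Definition 3.1 (Probabilistic model).** Fix $\hat x,\hat s\in\mathbb R^n_+$ with $\hat x^\top\hat s=0$ and $\|\hat x+\hat s\|=\sqrt n$. Let $A=G/\sqrt n$, where $G$ has i.i.d. sub-Gaussian entries of mean zero and variance one. Set $b=A\hat x$ and $c=\hat s+A^\top\hat y$, with $\hat y$ chosen so that $Ac=0$.

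The pair $\hat z=(\hat x,\hat y)$ is optimal. The normalizations lose no generality. Scaling $A$ and $b$ together leaves the iterates $(x^t,s^t)$ unchanged, and scaling $(\hat x,\hat s)$ scales them by the same factor. A random planted pair independent of $A$ is covered by conditioning.

Let $p$ and $q$ be the numbers of positive entries of $\hat x$ and $\hat s$. The model of [22] has $p=m$ and $q=d$. The model TDMV1 of [1] has $p+q=n$. Todd's degenerate model also permits $p+q<n$. We allow all support sizes.

**Definition 3.2 (Imbalance and disparity).** The *degeneracy imbalance* is
$$g=\tfrac12\,|(p-m)-(q-d)|.$$
When $g>0$ there are two cases.

- **Case D:** $p-m>q-d$. Put $J=\operatorname{supp}\hat s$, $u=\hat s_J$ and $u'=\hat x$.
- **Case P:** $p-m<q-d$. Put $J=\operatorname{supp}\hat x$, $u=\hat x_J$ and $u'=\hat s$.

Let $F$ be the complement of $J$. The *disparity ratio* $\phi$ is the least number $\ge1$ with $u_j\ge1/\phi$ for all $j\in J$. The *bulk disparity* $\psi$ is the least number $\ge1$ such that at most $g/2$ entries of $u'$ lie in $(0,1/\psi)$.

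We will see that, with high probability, the dual solution is unique in Case D and the primal solution is unique in Case P. The boundary $g=0$ corresponds to the Donoho–Tanner transition for the orthant [8]. Our $\phi$ differs from that of [22] in using the root mean square instead of the mean, and in minimizing only over $J$.

Call iteration $t$ *settled* if $x^t_J=0$ in Case D, or if $x^t_J>0$ in Case P. The length of Stage I is measured by $T_{\rm face}$, the total number of unsettled iterations in the infinite run. We count these iterations because a restart from an average can temporarily undo identification.

### 3.2. Guarantees for Gaussian input data

**Theorem 3.1.** Let $G$ be Gaussian, $g>0$ and $\delta\in(0,1]$. Put
$$H=24\,\psi\,\frac ng\sqrt{\ln\frac{8n}g},\qquad \Lambda=\ln\frac{nH\phi}\delta,\qquad T_0=CH^5\Lambda^5\phi.$$
With probability at least $1-\delta-Ce^{-g^2/(Cn)}$, the following hold for rPDHG, and also for PDHG without restarts.

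1. (Identification) $T_{\rm face}\le T_0$.
2. (Fast convergence) $T_\varepsilon\le T_0+CH^2\Lambda\ln(1/\varepsilon)$ for all $\varepsilon\in(0,1/e]$.
3. (Progress within Stage I) For $\mu\in(0,1]$, let $N(\mu)=|\{j\in J:u_j<\mu\}|$. All but $CH^5\Lambda^5/\mu$ iterates are $CH^3\Lambda^3\sqrt{1+N(\mu)}$-optimal.

Part 3 shows that a few tiny entries delay only the end of the computation. We have not optimized the powers of $H$ and $\Lambda$.

**Corollary 3.1.** Let $G$ be Gaussian and $g\ge\gamma n$. Each of the following holds with probability at least $1-2\delta-Ce^{-n/C}$.

1. If the positive entries of $\hat x+\hat s$ are within a constant factor of one another, then
$$T_\varepsilon=O\big(\ln^5(n/\delta)+\ln(n/\delta)\ln(1/\varepsilon)\big).$$
2. Suppose that, before normalization, these entries are drawn as in [22]: independently, with densities at most one and with bounded means and sub-Gaussian parameters. Then $T_\varepsilon=\widetilde O(n/\delta+\ln(1/\varepsilon))$.

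In part 1, the iterations cost $\widetilde O(mn\ln(1/\varepsilon))$ arithmetic operations in total.

### 3.3. Guarantees for sub-Gaussian input data

**Theorem 3.2.** Let $G$ be sub-Gaussian, $p+q=n$, $g=|p-m|\ge\gamma n$ and $\delta\in(0,1]$. Put $H=C\psi$ and $\Lambda=\ln(nH\phi/\delta)$. With probability at least $1-\delta-Ce^{-n/C}$:

1. In Case D, all conclusions of Theorem 3.1 hold.
2. In Case P, its first two conclusions hold with
$$T_0=B^3\exp\sqrt{2\ln n\,\ln B},\qquad B=CH^3\Lambda^3\phi.$$

The second bound is weaker than its Gaussian counterpart. It is still $n^{o(1)}$ whenever $\phi$, $\psi$ and $\ln(e/\delta)$ are $n^{o(1)}$.

## 4. Proof of Theorem 3.1

Section 4.1 shows that one side of the LP is well conditioned. Section 4.2 reduces the iteration bounds to a coordinatewise estimate on the trajectory. Section 4.3 proves that estimate.

### 4.1. Lemmas on random matrices

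Rudelson and Vershynin [17, Theorem 1.1] prove that an $N\times k$ matrix $G'$, with $N\ge k$ and entries distributed like those of $G$, satisfies
$$\Pr\big[\lambda_{\min}(G')\le\alpha(\sqrt N-\sqrt{k-1})\big]\le(C\alpha)^{N-k+1}+e^{-N/C}\qquad(\alpha>0).\tag{4.1}$$
A union bound and the standard norm estimate [20, Theorem 4.4.5] give the next lemma.

**Lemma 4.1.** With probability at least $1-Ce^{-n/C}$, we have $\|A\|\le C$ and $\lambda_{\min}(A)\ge\lambda_{\min}(A_{-j})\ge1/C$ for all $j$.

The following condition has parameters $H\ge1$ and $R>0$. We always apply it with $R=\sqrt n$.

**Condition 1.** In Case D,
$$\|\eta\|\le H\big(\|A_F^\top\eta+\nu\|+\hat x_F^\top\nu/R\big)\quad\text{for all }\eta\in\mathbb R^m,\ \nu\in\mathbb R^F_+.$$
In Case P,
$$\|\xi\|\le H\big(\|A\xi\|+\hat s^\top\xi/R\big)\quad\text{for all }\xi\text{ with }\xi_F\ge0.$$

Applying the condition to the difference between an optimal solution and the planted one shows that $\hat y$ is unique in Case D and $\hat x$ is unique in Case P.

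The condition is a variant of Renegar's distance to infeasibility [15] for the optimal face. Indeed, put $\mathcal W=\{\xi\in\mathbb R^F:\xi\ge-\hat x_F,\ \|\xi\|\le R\}$. Lagrangian duality gives
$$\max_{\xi\in\mathcal W}\eta^\top A_F\xi=\min_{\nu\ge0}\big(R\|A_F^\top\eta+\nu\|+\hat x_F^\top\nu\big).\tag{4.2}$$
So in Case D the condition says that $A_F\mathcal W$ contains the ball of radius $R/H$ about the origin.

**Lemma 4.2.** For Gaussian $G$, Condition 1 holds with the $H$ of Theorem 3.1, with probability at least $1-Ce^{-g^2/(Cn)}$.

The proof is in Appendix A.

### 4.2. Deterministic iteration bounds

In this subsection the LP is arbitrary, apart from having an optimal pair $\hat z$ that satisfies one of the two versions of Condition 1. The symbols $J,F,u,\phi$ refer to that version. We assume
$$\|A\|\le K,\qquad \tau,\sigma\in[1/K,K],\qquad \tau\sigma\|A\|^2\le\tfrac14,$$
and that the run starts in $\mathcal B=\{z:x\ge0,\ \|z-\hat z\|_M\le KR\}$. Steps and averages preserve $\mathcal B$. Here constants $C$ depend only on $K$, and $\|\cdot\|_M$ is equivalent to $\|\cdot\|$ up to such a constant.

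Given $z$ and $v\ge0$, define
$$(\pi,w)=(y-\hat y,\ x_J)\ \text{ in Case D},\qquad(\pi,w)=(x-\hat x,\ v_J)\ \text{ in Case P}.$$
Thus $\pi$ is the error on the unique side, and $w\ge0$ collects the entries that complementarity with $u$ forces to vanish.

**Lemma 4.3.** Let $z\in\mathcal B$, $v\ge0$, and $r=(r_1,r_2)=(s-v,Ax-b)$. Then

- (a) $u^\top w\le C\|r\|D(z)+v^\top x$;
- (b) $\|\pi\|\le CH(\|r\|+v^\top x/R)$;
- (c) $D(z)\le CH(\|r\|+v^\top x/R+\|w\|)$.

*Proof.* Every $z^\star\in Z^\star$ satisfies
$$(s^\star)^\top x+v^\top x^\star=r^\top(z-z^\star)+v^\top x.$$
By uniqueness, the left side is at least $u^\top w$. This proves (a). Taking $z^\star=\hat z$ bounds both $\hat s^\top x$ and $\hat x^\top v$ by $CR\|r\|+v^\top x$. Condition 1, with $(\eta,\nu)=(\pi,v_F)$ or with $\xi=\pi$, now gives (b).

For (c), it remains to bound the distance $h$ on the other side.

In Case D, let $x_F^\star$ be the projection of $x_F$ onto $\{x'\ge0:A_Fx'=b\}$, and put $h=\|x_F^\star-x_F\|$. Then $x_F^\star-x_F=A_F^\top\eta+\nu$ with $\nu\ge0$ and $\nu^\top x^\star_F=0$. Hence
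$$\hat x_F^\top\nu=(\hat x_F-x_F^\star)^\top(x_F^\star-x_F)\le CRh,$$
and Condition 1 gives $\|\eta\|\le CHh$. Therefore
$$h^2=\eta^\top(b-A_Fx_F)-\nu^\top x_F\le CHh(\|r\|+\|w\|).$$
The point $x$ is within $h+\|w\|$ of the primal optimal set.

In Case P, let $y^\star$ be the projection of $y$ onto the dual optimal set, and put $h=\|y-y^\star\|$. Then $y-y^\star=A\xi$ with $\xi_F\ge0$ and $\xi^\top s^\star=0$. Hence $\hat s^\top\xi=(y^\star-\hat y)^\top A\xi\le CRh$, and $\|\xi\|\le CHh$. Therefore
$$h^2=\xi^\top(s^\star-s)=-\xi^\top(v+r_1)\le CHh(\|w\|+\|r\|).\qquad\square$$

The general bound on the length of the $t$-th PDHG step is $O(t^{-1/2})$ [12]. This is too weak for our comparison argument. Condition 1 improves it to $O(1/t)$, with no dependence on $\phi$.

**Lemma 4.4.** Let $z^0\in\mathcal B,z^1,z^2,\dots$ be PDHG iterates without restarts. Put $\Delta^t=z^t-z^{t-1}$ and $\omega_t=\|\Delta^t\|_M$. Then $\sum_{t\ge1}t\,\omega_t^2\le CH^2D(z^0)^2$. Consequently,
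$$\omega_t\le \frac{CH\,D(z^0)}t,\qquad\sum_{t=1}^k\|\pi^t\|\le CH^2D(z^0)\sqrt{1+\ln k}.$$

*Proof.* Apply (2.2) first against an optimal point and then to consecutive iterates. It shows that $\omega_t$ is nonincreasing and that, for $t\ge1$,
$$\sum_{i\ge1}(\omega_i^2+2u^\top w^i)\le D(z^0)^2,\tag{4.3}$$
$$\sum_{i\ge t}\big(\|\Delta^{i+1}-\Delta^i\|_M^2+2(v^{i+1})^\top x^i\big)\le\omega_t^2.\tag{4.4}$$
By (2.1) and Lemma 4.3(b), $\|r^t\|\le C\omega_t$ and $\|\pi^t\|\le CH\omega_t$.

We first show that the primal and dual variables move by comparable amounts. Put $f_t=\mathcal L(z^t)-\mathcal L(\hat z)$. This equals $u^\top w^t-(r_2^t)^\top\pi^t$ in Case D, and $-u^\top w^t+(r_1^t)^\top\pi^t$ in Case P. Thus
$$|f_t|\le u^\top w^t+CH\omega_t^2\longrightarrow0.$$
The update formulas give
$$f_i-f_{i-1}=-\frac{\|\Delta_x^i\|^2}\tau+\frac{\|\Delta_y^i\|^2}\sigma+(\Delta_y^i)^\top A\Delta_x^i-(v^i)^\top x^{i-1}.$$
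Let $X_t$, $Y_t$ and $S_t$ be the sums over $i>t$ of $\|\Delta^i_x\|^2/\tau$, $\|\Delta_y^i\|^2/\sigma$ and $\omega_i^2$. Summing the last identity, and using (4.4) and $\tau\sigma\|A\|^2\le1/4$, yields
$$|X_t-Y_t|\le\tfrac14(X_t+Y_t)+|f_t|+\omega_t^2.$$
It follows that
$$S_t\le\tfrac32(X_t+Y_t)\le4\min\{X_t,Y_t\}+2|f_t|+2\omega_t^2.\tag{4.5}$$

Next we bound the movement on the unique side. The vector $\Delta_\pi^i=\pi^i-\pi^{i-1}$ is one block of $\Delta^i$. Summation by parts, (4.4) and Cauchy–Schwarz give
$$\sum_{i>t}\|\Delta_\pi^i\|^2=-(\Delta_\pi^{t+1})^\top\pi^t-\sum_{i>t}(\Delta_\pi^{i+1}-\Delta_\pi^i)^\top\pi^i\le CH\omega_t^2+CH\omega_t\sqrt{S_t}.$$
Insert this into (4.5) and absorb $\sqrt{S_t}$ to obtain $S_t\le Cu^\top w^t+CH^2\omega_t^2$. Summing over $t\ge1$ and using (4.3) proves the first claim. The other two follow from the monotonicity of $\omega_t$ and Cauchy–Schwarz. $\square$

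**Lemma 4.5.** In rPDHG, put $D_\ell=D(z^{\ell,0})$. For $\ell\ge1$, loop $\ell$ has at most $CH(1+\phi D_{\ell-1})$ steps, and $D_\ell\le CH(1+\phi D_{\ell-1})Re^{-\ell}$.

The proof, which adapts [3], is in Appendix B.

Now take $R=\sqrt n$ and set
$$\Lambda=\ln(nH\phi/\delta),\qquad L=\lceil3\Lambda\rceil,\qquad T=\lceil e^{4\Lambda}\rceil.$$
Call iteration $t$ *early* if $t\le T$ and it belongs to one of the first $L$ loops. A run without restarts is a single loop. For $\Gamma\ge1$ and $E\ge0$, consider the property
$$\mathcal P(\Gamma,E):\qquad\|(w^t-\Gamma u)_+\|\le E\quad\text{for every early }t.$$
Since $\|w^t\|\le C\sqrt n$, the properties $\mathcal P(1,C\sqrt n)$ and $\mathcal P(C\sqrt n\phi,0)$ always hold.

**Lemma 4.6.** Suppose that rPDHG, or PDHG without restarts, satisfies $\mathcal P(\Gamma,E)$. There is $t_1\le CH^3\Lambda\Gamma$ such that:

- (a) Every early iterate at least $t_1$ steps into its loop has $D(z^t)\le CHE+e^{-\Lambda}$.
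- (b) All but $CH^3\Lambda^2\Gamma$ iterates of the run satisfy this bound.
- (c) If $E=0$, then $T_{\rm face}\le CH^3\Lambda^2\Gamma$ and $T_\varepsilon\le CH^3\Lambda^2\Gamma+CH^2\Lambda\ln(1/\varepsilon)$ for $\varepsilon\le1/e$.

*Proof.* (a) By Lemma 4.3(a), an early iterate has
$$\|w^t\|\le E+\sqrt{\Gamma u^\top w^t}\le E+C\sqrt{\Gamma\omega_tD(z^t)}.$$
Lemma 4.3(c) then gives $D(z^t)\le CHE+CH^2\Gamma\omega_t$. Apply Lemma 4.4 starting $k=\lceil CH^3\Gamma\rceil$ steps earlier in the loop. It shows that $k$ steps reduce a distance $D$ to at most $CHE+D/2$. Repeat this $C\Lambda$ times.

(b) For rPDHG, Lemma 4.5 gives loop lengths at most $Ce^\Lambda$ and $D_\ell\le Ce^{\Lambda-\ell}$. So the first $L$ loops consist of early iterations, and (a) applies to them. Also $D_\ell\le e^{-\Lambda}$ for $\ell\ge L-1$. Since $D$ does not increase within a loop, (b) follows.

Without restarts, we may assume $\Gamma\le C\sqrt n\phi$, by passing to $\mathcal P(C\sqrt n\phi,0)$ if necessary. Then $t_1\le T$, and (b) follows from (a) and the monotonicity of $D$.

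(c) Suppose that the input of a step has $D\le e^{-\Lambda}\le1/(n\phi)$. For $j\in J$, the number $x_j-\tau s_j$ is within $C/(n\phi)$ of $-\tau u_j$ in Case D, and of $u_j$ in Case P. The step is therefore settled and has $w=0$. With the argument for (b), this bounds $T_{\rm face}$.

When $w^t=0$, Lemma 4.3(c) gives $D(z^t)\le CH\omega_t$. By Lemma 4.4, the distance then halves every $CH^2$ steps. Thus each of the first $L$ loops either ends or finds an $\varepsilon$-optimal point within $t_1+CH^2\ln(1/\varepsilon)$ steps. By Lemma 4.5, the later loops have length at most $CH$, and $C\ln(1/\varepsilon)$ of them suffice. $\square$

### 4.3. Proof of Theorem 3.1

**Roadmap.** We must show that no coordinate of $w^t$ collects a large share of the initial error $\sqrt n$. Step 1 builds reference runs in which a given coordinate is frozen at its optimal value. Steps 2 and 3 bound the total interaction between that coordinate and a reference run. Step 4 transfers this bound to the true run, and Step 5 applies Lemma 4.6.

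Replace $y$ by $y-\hat y$. Then $c=\hat s$, $\hat y=0$, and the starting point has $y^0=(AA^\top)^{-1}A\hat s$.

**Step 1. Reference runs.** Fix $j\in J$ and define a matrix $A'$ and a vector $\zeta$ as follows.

- In Case D, let $A'=A_{-j}$ and $\zeta=a_j$.
- In Case P, let $\bar a=a_j/\|a_j\|$, $\zeta=A_{-j}^\top\bar a$, and $A'=A_{-j}-\bar a\zeta^\top$.

In both cases $\zeta$ has law $N(0,I/n)$ and is independent of $A'$. In Case P this follows by conditioning on $a_j$, because orthogonal components of a Gaussian column are independent.

A *reference run* consists of $T$ PDHG steps on the LP with data $(A',A'\hat x_{-j},\hat s_{-j})$. It starts from $x=0$ and $\tilde y^0=(A'^\top)^\dagger\hat s_{-j}$, where $\dagger$ denotes the pseudoinverse. It restarts from the current average at a prescribed set of at most $L$ times. Its step sizes are prescribed multiples of $1/(T\sqrt n)$ in $[1/K,K]$, where the constant $K$ is fixed in Step 3.

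We write its points as $\tilde z$, inserting $\tilde x_j=\hat x_j$. In Case P, all its dual points are orthogonal to $a_j$. For $1\le t\le T$, define
$$\begin{array}{lll}\text{Case D:}&\theta^0=\tilde y^0,&\theta^t=\tilde y^t_{\rm in};\\[2pt]\text{Case P:}&\theta^0=\hat s_{-j}-A'^\top\tilde y^0,&\theta^t=(2\tilde x^t-\tilde x^t_{\rm in}-\hat x)_{-j}.\end{array}$$

**Step 2. A bound for all reference runs.** Once the step sizes and restart times are prescribed, every $\theta^t$ is a function of $A'$. The number of choices of $j$, $t$, step sizes and restart times is at most
$$n(T+1)^{L+1}(KT\sqrt n)^2\le e^{C\Lambda^2}.$$
Condition on $A'$, apply the Gaussian tail bound, and take a union bound. With probability at least $1-\delta$, all these choices satisfy
$$|\zeta^\top\theta^t|\le C\Lambda\|\theta^t\|/\sqrt n.\tag{4.6}$$
This uniformity is what allows the true step sizes and restart times to depend on $\zeta$.

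**Step 3. Total interaction.** Assume (4.6) and the events of Lemmas 4.1 and 4.2. Choose the reference run that shares the restart times of the early iterations, with the true step sizes rounded down to the grid.

We have $\|A'\|\le\|A\|$ and $\|A'^\top\tilde y^0\|\le\sqrt n$. Lemma 4.1 then gives $\|y^0\|,\|\tilde y^0\|\le C\sqrt n$; in Case P we use $\|A^\top\tilde y^0\|=\|A'^\top\tilde y^0\|$. So a constant $K$ can be fixed for which both runs meet the assumptions of Section 4.2 on norms, step sizes and starting points.

The reference LP also satisfies Condition 1 with the same $H$ and $R$. In Case D, the matrix $A_F$ is unchanged. In Case P, extend a test vector $\xi'$ by $\xi_j=-\zeta^\top\xi'/\|a_j\|$. The extension has $A\xi=A'\xi'$ and $\hat s^\top\xi=\hat s_{-j}^\top\xi'$, and it is admissible because $j\notin F$.

For $t\ge1$, the vector $\theta^t$ is $\tilde\pi^t_{\rm in}$ or $2\tilde\pi^t-\tilde\pi^t_{\rm in}$. Each input is either the preceding output or one of at most $L+1$ starting points of loops, where $\|\tilde\pi\|\le C\sqrt n$. Applying Lemma 4.4 to each loop gives $\sum_{t=0}^T\|\theta^t\|\le CH^2\Lambda^{3/2}\sqrt n$. By (4.6),
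$$\sum_{t=0}^T|\zeta^\top\theta^t|\le CH^2\Lambda^3.\tag{4.7}$$

**Step 4. Comparison with the true run.** We have
$$y^0-\tilde y^0=(AA^\top)^{-1}A(\hat s-A^\top\tilde y^0).$$
By the normal equations for $\tilde y^0$, the vector $A(\hat s-A^\top\tilde y^0)$ equals $a_j(u_j-\zeta^\top\theta^0)$ in Case D and $\bar a\,\zeta^\top\theta^0$ in Case P. Also $\|x^0-\tilde x^0\|=\hat x_j\le u_j$. Hence
$$\|z^0-\tilde z^0\|_M\le C(u_j+|\zeta^\top\theta^0|).$$

Now apply one step for the true LP at $\tilde z^t_{\rm in}$, and compare the result with $\tilde z^t$. First use the reference step sizes.

- In Case D, the primal outputs differ only in coordinate $j$, by $\tau(a_j^\top\tilde y^t_{\rm in}-u_j)_+\le\tau|\zeta^\top\theta^t|$. The dual outputs differ by $-2\sigma a_j$ times that amount.
- In Case P, the $j$-th slack is zero, so the primal outputs agree. The dual outputs differ by $-\sigma\bar a\,\zeta^\top\theta^t$.

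Restoring the true step sizes adds at most $C/T$, since all vectors involved have norm at most $C\sqrt n$. Nonexpansiveness therefore gives
$$\|z^t-\tilde z^t\|_M\le\|z^t_{\rm in}-\tilde z^t_{\rm in}\|_M+C|\zeta^\top\theta^t|+C/T.$$
By convexity, a simultaneous restart does not increase the largest distance seen so far. By induction and (4.7), corresponding early inputs and outputs of the two runs are within $C(u_j+H^2\Lambda^3)$ of each other.

In Case D, $w_j^t=x_j^t-\tilde x_j^t$. In Case P, $w^t_j\le|a_j^\top y^t_{\rm in}|=|a_j^\top(y^t_{\rm in}-\tilde y^t_{\rm in})|$. Consequently, for all $j\in J$ and all early $t$,
$$w_j^t\le W(1+u_j),\qquad W=CH^2\Lambda^3.\tag{4.8}$$

**Step 5. Proof of Theorem 3.1 and Corollary 3.1.** For $\mu\in(0,1]$, inequality (4.8) gives $w^t_j\le2Wu_j/\mu$ when $u_j\ge\mu$, and $w_j^t\le2W$ otherwise. Thus $\mathcal P(2W/\mu,\,2W\sqrt{N(\mu)})$ holds. Lemma 4.6(b) proves part 3. Since $N(1/\phi)=0$, Lemma 4.6(c) proves parts 1 and 2. $\square$

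In part 1 of the corollary, $\phi$, $\psi$ and $H$ are bounded. In part 2, the root mean square of the unnormalized entries is bounded, except with probability $e^{-n/C}$. The density bound shows that all entries exceed $\delta/n$ with probability at least $1-\delta$. By Hoeffding's inequality, at most $\gamma n/2$ entries lie below $\gamma/4$, except with probability $e^{-n/C}$. Hence $\phi=O(n/\delta)$ and $\psi=O(1)$, and the theorem applies. $\square$

## 5. Proof of Theorem 3.2

**Roadmap.** Step 1 verifies Condition 1, which settles Case D. In Case P, the independence used in Section 4.3 is no longer available. Step 2 obtains a weaker comparison by deleting a column, and Step 3 iterates it.

**Step 1. Condition 1.** Let $I_0=\{i:u'_i\ge1/\psi\}$, and let $k=\lceil\alpha n\rceil\le g/4$ for a small constant $\alpha>0$. Consider all sets $I$ obtained by deleting $k$ elements from $I_0$. In Case D, $|I|\ge m+g/4$. In Case P, $|I^c|\le m-g/4$.

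By (4.1), the matrix $A_I$ in Case D, or $A_{I^c}$ in Case P, has least singular value at least $1/C$, except with probability $2e^{-n/C}$. These constants do not depend on $\alpha$. For small enough $\alpha$, a union bound over at most $\binom nk$ sets gives this for all $I$.

Deleting the $k$ largest entries of a nonnegative vector leaves a vector whose Euclidean norm is at most $k^{-1/2}$ times the original sum of entries. In Case D, choose $I$ in this way for $\nu_{I_0}$. Then
$$\|\eta\|/C\le\|A_I^\top\eta\|\le\|A_F^\top\eta+\nu\|+\psi\,\hat x_F^\top\nu/\sqrt k.$$
In Case P, choose $I$ in this way for $\xi_{I_0}$. Then
$$\|\xi_I\|\le\psi\,\hat s^\top\xi/\sqrt k,\qquad\|\xi_{I^c}\|\le C(\|A\xi\|+\|\xi_I\|).$$
So Condition 1 holds with $H=C\psi$.

In Case D, Section 4.3 uses only that $a_j$ is independent of $A_{-j}$ and has sub-Gaussian linear forms. This proves part 1.

**Step 2. A comparison in Case P.** For $j\in J$, use the reference runs with $A'=A_{-j}$, $\zeta=a_j$ and $\theta^t=\tilde y^t_{\rm in}$, still inserting $\tilde x_j=\hat x_j$. Nonexpansiveness gives $\|\tilde y_{\rm in}^t\|\le C\sqrt n$. So (4.6) gives $|a_j^\top\tilde y^t_{\rm in}|\le C\Lambda$. The normal equations give $\|z^0-\tilde z^0\|_M\le C(u_j+\Lambda)$, as before.

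A reference step coincides with a step for the full LP with objective $\tilde c$, where $\tilde c_j=a_j^\top\tilde y^t_{\rm in}$ and the other entries of $c$ are unchanged. Note that $c_j=0$. Let $b_t$ be the largest $M$-distance between the two runs up to time $t$. Let $X$ be the distance between the outputs of step $t$ when both use the true step sizes. By (2.2),
$$X^2\le b_{t-1}^2+C\Lambda|\pi_j^t|,\qquad|\pi_j^t|=|x_j^t-\hat x_j|\le CX.$$
If $X>b_{t-1}$, it follows that $X-b_{t-1}\le C\Lambda|\pi_j^t|/X$. Thus, for every $Q>0$,
$$\max\{b_t,Q\}\le\max\{b_{t-1},Q\}+C\Lambda\min\{1,|\pi_j^t|/Q\}+C/T.$$
Since $w_j^t\le|a_j^\top y^t_{\rm in}|\le C(\Lambda+b_{t-1})$, every early $t$ satisfies
$$w_j^t\le C(u_j+\Lambda+Q)+C\Lambda\sum_{i\text{ early}}\min\{1,|\pi_j^i|/Q\}.\tag{5.1}$$

**Step 3. Iteration.** We claim that, for $E\ge1$,
$$\mathcal P(\Gamma,E)\ \Longrightarrow\ \mathcal P(B\Gamma,E/\Gamma).\tag{5.2}$$

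By Lemma 4.6(a), each loop reaches $D\le CHE$ within $t_1$ steps, unless its early iterations end first. These initial steps number at most $CH^3\Lambda^2\Gamma$ in total. Let $\mathcal T$ be the set of remaining early iterations. Lemma 4.4 gives
$$\sum_{i\in\mathcal T}\|\pi^i\|\le CH^3\Lambda^{3/2}E.$$
Take $Q=H^3\Lambda^3\Gamma$ in (5.1). Using $\phi u_j\ge1$, we obtain
$$w_j^t\le B\Gamma u_j+\frac{C\Lambda}Q\sum_{i\in\mathcal T}|\pi^i_j|.$$
As a vector indexed by $j$, the last term has norm at most $C\Lambda^{-1/2}E/\Gamma\le E/\Gamma$. This proves (5.2).

Start from $\mathcal P(1,n)$. After $k$ applications of (5.2) we have $\mathcal P(B^k,nB^{-k(k-1)/2})$. Stop at the first $k$ for which the second parameter is at most one, so that $k\le2+\sqrt{2\ln n/\ln B}$. Then $w^t\le(B^k+\phi)u$ for all early $t$, which gives $\mathcal P(2B^k,0)$. Lemma 4.6(c) completes the proof. $\square$

## 6. How the Disparity and the Starting Point Affect the Performance of rPDHG

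Let $G$ be Gaussian and $n=6m$. For $\kappa\in(0,1)$ and $\phi\ge1/\kappa$, plant
$$\hat x=(\alpha\mathbf 1_{2m},\,0_{4m}),\qquad\hat s=(0_{2m},\,\kappa\mathbf 1_m,\,\phi^{-1}\mathbf 1_{3m}),$$
where $\alpha\in[1,\sqrt3]$ enforces the normalization. These instances are in Case D, with $g=n/6$, $\psi=1$ and disparity ratio $\phi$. Theorem 3.1 bounds their Stage I by $\widetilde O(\phi)$.

**Theorem 6.1.** There is an absolute constant $\kappa$ such that, with probability at least $1-Ce^{-n/C}$, the following hold for every choice of restart times.

1. (Disparity) From the usual starting point, no iterate with $t\le\kappa\phi$ is $\kappa\sqrt n$-optimal.
2. (Starting point) There is a starting point within distance $2\sqrt n$ of $\hat z$ from which no iterate with $t\le\sqrt n\,\phi/C$ is $(\sqrt n/C)$-optimal.

Part 1 shows that the dependence on $\phi$ in Theorem 3.1 is optimal up to logarithms. Part 2 shows that the theorem cannot follow from an analysis that uses only condition measures of the instance and the order of the initial distance.

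*Proof.* Translate $y$ as in Section 4.3, and assume the events of Lemmas 4.1 and 4.2. Let $I$ index the last $3m$ coordinates. Apply Lemma 4.2 also to the planted pair $(0,\sqrt2\,\mathbf 1_{I^c})$, which is in Case D with $F=I$ and $g=m/2$. This gives
$$\|\eta\|\le C\|(A_I^\top\eta)_+\|\quad\text{for all }\eta.\tag{6.1}$$
A chi-squared tail bound gives $\|b\|\ge\sqrt n/C$. All these events hold with the stated probability, and their constants do not depend on $\kappa$.

*Part 1.* For each iterate $z=z^t$ there are weights $\alpha_1,\dots,\alpha_t\in[0,1]$ such that, with $Y=\tau\sum_i\alpha_iy^i_{\rm in}$ and $V=\tau\sum_i\alpha_iv^i\ge0$,
$$x=A^\top Y+V-\tau\Big(\sum_i\alpha_i\Big)\hat s,\qquad\tau\|z-\hat z\|_M^2+2\hat x^\top V\le\tau\|z^0-\hat z\|_M^2.\tag{6.2}$$
Indeed, a step preserves both relations by (2.1) and (2.2), and averaging preserves them by convexity.

Suppose that $t\le\kappa\phi$ and that $z$ is $\kappa\sqrt n$-optimal. Then $\|x_I\|$, $\|y\|$ and $\|Ax-b\|$ are at most $C\kappa\sqrt n$. So is $\|y^0\|$, because $\|\hat s\|\le\kappa\sqrt n$.

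The first relation in (6.2) gives $A_I^\top Y\le x_I+\kappa\mathbf 1$. By (6.1), $\|Y\|\le C\kappa\sqrt n$. The same relation gives $\hat x^\top V=\hat x^\top x-b^\top Y$. The second relation now yields
$$\|x-\hat x\|^2+2\hat x^\top x\le\|\hat x\|^2+C\kappa n.$$
Thus $\|x\|^2\le C\kappa n$, and so $\|b\|\le C\sqrt{\kappa n}$. This is a contradiction for small $\kappa$.

*Part 2.* Fix $j\in I$ and put $\beta=\sqrt n/(HK)$, where $H$ and $K$ are absolute constants for these instances. By (4.2), some $\xi\in\mathcal W$ satisfies $A_F\xi=-\beta a_j$. Define $x^\circ_F=\hat x_F+\xi$ and $x_j^\circ=\beta$, and set the other entries to zero. The point $z^\circ=(x^\circ,\hat y)$ is primal-dual feasible and within $2\sqrt n$ of $\hat z$.

A step at $z^\circ$ changes only one primal coordinate, by at most $\tau/\phi$. It therefore moves $z^\circ$ by at most $C/\phi$. By nonexpansiveness and convexity, a run started there has $\|z^t-z^\circ\|_M\le Ct/\phi$. Hence $x_j^t\ge\beta/2$ for $t\le\sqrt n\,\phi/C$, whereas every optimal solution has $x_j=0$. $\square$

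## Appendix A. Proof of Lemma 4.2

We use Gordon's comparison theorem [9], in the form given in [18]. Let $S_1,S_2$ be compact, let $f$ be continuous, and let $G',\zeta_1,\zeta_2$ have independent standard Gaussian entries. Then, for every real $t$,
$$\begin{aligned}&\Pr\Big[\min_{a\in S_1}\max_{a'\in S_2}\ a'^\top G'a+f(a,a')<t\Big]\\&\qquad\le2\Pr\Big[\min_{a\in S_1}\max_{a'\in S_2}\ \|a'\|\zeta_1^\top a+\|a\|\zeta_2^\top a'+f(a,a')\le t\Big].\end{aligned}$$
We call the min-max on the right the auxiliary value. Below, $h\in\mathbb R^m$ and $\zeta$ denote its two Gaussian vectors.

Put $\theta=\psi\sqrt{2\ln(8n/g)}\ge2$, so that $H>16\theta n/g$. For a standard Gaussian $Z$ and $a>0$,
$$\mathrm E(Z-a)_+^2\le\mathrm E\big[(Z^2-a^2)\mathbf 1_{Z>a}\big]\le\min\{\tfrac12,e^{-a^2/2}\}.\tag{A.1}$$
Summed over the values $a=\theta u_i'>0$, the right side is at most $g/4+g/8\le g/2$.

**Case D.** By (4.2), we need $\min_{\|\eta\|=1}\max_{\xi\in\mathcal W}\eta^\top G_F\xi\ge n/H$. Let $\chi=\max\{\zeta,-\theta\hat x_F\}$ componentwise. By (A.1),
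$$\mathrm E\|\chi\|^2\ge p+\tfrac12(n-p-q)-\tfrac g2=m+\tfrac g2.$$
By Bernstein's inequality, $\|\chi\|^2-\|h\|^2\ge g/4$ and $\|\zeta\|\le2\sqrt n$, except with probability $Ce^{-g^2/(Cn)}$. Then $\chi/\theta\in\mathcal W$. Since $\zeta^\top\chi\ge\|\chi\|^2$, the auxiliary value is at least
$$\frac{\|\chi\|^2-\|\chi\|\|h\|}\theta\ge\frac{\|\chi\|^2-\|h\|^2}{2\theta}\ge\frac g{8\theta}>\frac nH.$$

**Case P.** It suffices to show that
$$\min_{\|\xi\|=1,\ \xi_F\ge0}\ \max_{\|\eta\|\le1/\theta}\ \eta^\top G\xi+\hat s^\top\xi\ge\sqrt n/H.$$
Let $\chi_J=\zeta_J$ and $\chi_F=\min\{\zeta_F+\theta\hat s_F,0\}$. Taking $\eta=h/(\theta\|h\|)$ shows that the auxiliary value is at least $(\|h\|-\|\chi\|)/\theta$. By (A.1),
$$\mathrm E\|\chi\|^2\le p+\tfrac12(n-p-q)+\tfrac g2=m-\tfrac g2.$$
Except with probability $Ce^{-g^2/(Cn)}$, we have $\|h\|^2-\|\chi\|^2\ge g/4$ and $\|h\|\le2\sqrt n$. The auxiliary value is then at least $g/(16\theta\sqrt n)>\sqrt n/H$. $\square$

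## Appendix B. Proof of Lemma 4.5

By [3, Proposition 4], the average $\bar z$ of $k$ steps from $z^{\ell,0}$ satisfies
$$\|\bar z-z^{\ell,0}\|_M\le2D_\ell,\qquad\rho(\|\bar z-z^{\ell,0}\|_M;\bar z)\le2\|\bar z-z^{\ell,0}\|_M/k.$$
We may assume that $z^{\ell,0}$ is not optimal. Then $\rho_\ell$ and $\alpha=\|z^{\ell,0}-z^{\ell-1,0}\|_M$ are positive. The restart rule gives $\rho_\ell\le CRe^{-\ell}$, and loop $\ell$ has at most $1+4eD_\ell/\rho_\ell$ steps. It therefore suffices to prove
$$D_\ell\le CH(1+\phi D_{\ell-1})\rho_\ell.\tag{B.1}$$

At $z=z^{\ell,0}$, dualizing the constraint $x'\ge0$ in the definition of $\rho$ gives
$$\alpha\rho_\ell=\min_{v\ge0}\big\{v^\top x+\alpha\|(s-v,Ax-b)\|_{M^{-1}}\big\}.$$
A minimizer satisfies $\|r\|\le C\rho_\ell$ and $v^\top x\le\alpha\rho_\ell$. We have $\alpha\le2D_{\ell-1}\le CR$ and $D_\ell\le D_{\ell-1}$. Lemma 4.3(a) thus gives $\|w\|\le\phi\,u^\top w\le C\phi D_{\ell-1}\rho_\ell$. Lemma 4.3(c) now proves (B.1). $\square$

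## References

1. K. M. Anstreicher, J. Ji, F. A. Potra, Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.*, 1999.
2. D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS*, 2021.
3. D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023. arXiv:2105.12715.
4. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
5. M. J. Colbrook. WARPd: A linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. *SIAM J. Imaging Sci.*, 2022.
6. L. Demanet, X. Zhang. Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Math. Comp.*, 2016.
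7. M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
8. D. L. Donoho, J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 2010.
9. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
10. O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. *Oper. Res. Lett.*, 2024.
11. T. Liu, H. Lu, D. Ge. On finite identification in PDHG for linear programming. arXiv:2612.41255.
12. H. Lu, J. Yang. On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061.
13. H. Lu, J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. *Math. Program.*, 2024.
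14. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
15. J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Math. Program.*, 1995.
16. V. Roulet, N. Boumal, A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference*, 2020.
17. M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
18. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
19. M. J. Todd. Probabilistic models for linear programming. *Math. Oper. Res.*, 1991.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. Z. Xiong. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043.
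22. Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.
23. Z. Xiong, R. M. Freund. Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness. arXiv:2312.14774.
24. Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.
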